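\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Lstd}{\mathcal L_{\mathrm{std}}}
\newcommand{\LL}{\mathcal L}
\title[Conservation laws in physics-informed losses]{How many conservation laws does a physics-informed loss need? Sharp stability estimates for the periodic KdV equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Conservation laws are often penalized in the loss of a physics-informed neural network to improve its accuracy over long times. We determine the effect of these penalties on stability for every nonconstant smooth solution of the periodic Korteweg--de Vries equation. Suppose that the first $m$ conservation laws are added to the time-averaged $L^2$ residual loss on $(0,T)$. The best constant bounding the mean squared error by the loss is then of exact order $T^4$, $T^3$ or $T^2$. The exponent is given by an explicit rule in terms of $m$ and the open spectral gaps of the initial datum. In particular, some finite $m$ improves on the order $T^4$ of the standard loss if and only if the solution is finite-gap. The upper bounds hold for all smooth approximations, with no smallness assumption or a priori bound. The lower bounds hold even when the conservation laws are imposed exactly. We also obtain the three upper bounds, for a truncated error in the energy norm, for energetically stable waves of a class of Hamiltonian equations that need not be integrable. All three are sharp for a range of subcritical Schr\"odinger ground states.
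\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
A physics-informed neural network (PINN) is trained to make the residual of a partial differential equation (PDE) small \cite{Raissi}. For wave equations on long time intervals, it is common to penalize the drift of mass, momentum and energy as well. Gains in accuracy have been reported for the Korteweg--de Vries (KdV) equation and related models \cite{LinChen,Obieke}, but better conservation does not always give a better solution \cite{Baez}. The KdV equation has infinitely many conservation laws, so one also has to decide how many to use.

Lee \cite{Lee} proposed to explain the effect of an integral constraint by comparing the best constants in the stability estimates with and without it. He carried this out for three stationary problems and a linear parabolic equation. In each case one component of the error is poorly controlled, and one constraint detects it. He left broader classes of PDEs open. For dispersive equations, error bounds for PINNs have been derived by Gronwall's inequality or by iterating local estimates \cite{BKMM,FMV}. These bounds do not distinguish losses with and without conservation laws.

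The same question has a longer history for time-stepping methods. De Frutos and Sanz-Serna \cite{FSS} showed that the leading term of the error for a KdV soliton grows quadratically in time for general schemes and linearly for conservative ones. Dur\'an and Sanz-Serna \cite{DSS} did the same for the nonlinear Schr\"odinger (NLS) equation. These results concern a single wave and the first term of an expansion in the step size. Experiments show the effect for solitary waves of many equations \cite{RQK}. For three solitons, however, quadratic growth can return although mass, momentum and energy are all conserved \cite{RK}. We know of no earlier result that identifies, among all solutions of a nonlinear dispersive equation, those for which conservation laws slow down the growth of errors.

We solve this problem for the periodic KdV equation. Let $K_m(T)$ be the best constant bounding the time-averaged squared $L^2$ error by the loss with the first $m$ conservation laws. For every nonconstant smooth solution and all $T\ge1$, we prove that
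\begin{equation}\label{eq:intro}
 K_m(T)\asymp
 \begin{cases}
 T^4,&m<m_1,\\
 T^3,&m_1\le m<m_2,\\
 T^2,&m\ge m_2.
 \end{cases}
\end{equation}
The thresholds $m_1,m_2$ are read off from the spectrum of $-\partial_x^2+u_0$, where $u_0$ is the initial datum. A loss of size $\ell$ therefore certifies a fixed small error up to times of order $\ell^{-1/4}$, $\ell^{-1/3}$ or $\ell^{-1/2}$, and no longer.

A pair of oscillators shows where the three exponents come from. Consider
\[
 z_1'=i|z_1|^2z_1,\qquad z_2'=0,
\]
with the solution $(e^{it},0)$, and put
\[
 s(t):=\frac{t^2}{2T^3},\qquad
 v_1(t):=\sqrt{1-s(t)}\,\exp\Bigl(i\int_0^t(1-s)\Bigr).
\]
The approximation $(v_1,0)$ has a slightly wrong amplitude and hence a slightly wrong frequency. Its phase error is of order one at time $T$, although its squared residual is $O(T^{-4})$. Imposing the conserved quantity $|z_1|^2+|z_2|^2$ excludes this approximation. It does not exclude $(v_1,\sqrt s)$, which stores the missing amount in the second oscillator and has squared residual $O(T^{-3})$. Imposing the energy $|z_1|^4$ as well fixes the frequency. The residual can then only push the phase directly, as in $(e^{it+it/T},0)$, at the cost $T^{-2}$. In a PDE there are infinitely many oscillators in which the missing amounts can be stored, and the problem is to decide when finitely many integrals prevent this.

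Section~\ref{sec:prelim} fixes the losses and states the known facts that we use. Section~\ref{sec:theory} proves the following results.
\begin{itemize}
\item We establish \eqref{eq:intro} with explicit thresholds (Theorem~\ref{thm:main}). They are finite exactly for finite-gap solutions. For every other smooth solution, no finite family of $C^2$ conserved quantities, local or not, improves the order $T^4$ (Remark~\ref{rem:any}).
\item For $m\ge m_2$, the error is bounded by the time integrals of the residual and of the constraint violation, plus the initial error, with a constant independent of $T$. For data within $\eps$ of such a finite-gap datum in $H^{2m}$, we obtain $K_m(T)\le C(T^2+\eps^2T^4)$ (Theorem~\ref{thm:uniform}).
\item Under a standard coercivity condition and a condition on the family of waves, the three upper bounds hold for waves of nonintegrable equations, with the residual and a truncated error measured in the energy norm. They are all sharp for NLS ground states with nonlinearity $|u|^\alpha u$, $1\le\alpha<4/d$ (Theorem~\ref{thm:waves}).
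\end{itemize}

Several tools are borrowed. Explaining linear error growth by action--angle variables is standard for integrable ordinary differential equations \cite[Chapter X]{HLW}. Perturbations of KdV are studied in Birkhoff coordinates in \cite{KP,KuPi,Huang}. Combinations of conserved quantities that are critical at a finite-gap solution go back to Novikov and Lax \cite{Novikov,Lax}. They were used as Lyapunov functions by Maddocks and Sachs \cite{MS} for multisolitons and by Nivala and Deconinck \cite{ND} for finite-gap solutions. Those two papers prove orbital stability, which disregards the phases. Here the phase errors determine the answer.

\section{Preliminaries}\label{sec:prelim}

\subsection{Losses and stability constants}
Let $\T:=\R/\mathbb Z$ and $\norm\cdot:=\norm\cdot_{L^2}$. For a real nonconstant $u_0\in C^\infty(\T)$, let $u$ be the global smooth solution of
\begin{equation}\label{eq:kdv}
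 u_t+u_{xxx}-6uu_x=0,\qquad u(0)=u_0.
\end{equation}
The conserved quantities of the KdV hierarchy are denoted by $Q_0,Q_1,\dots$. The first three are the mass, the momentum and the energy,
\[
 Q_0(w)=\int_\T w,\qquad Q_1(w)=\int_\T\tfrac12w^2,\qquad
 Q_2(w)=\int_\T\bigl(\tfrac12w_x^2+w^3\bigr).
\]
For $T\ge1$, $m\ge0$ and a real $v\in C^\infty([0,T]\times\T)$, set
\[
 r:=v_t+v_{xxx}-6vv_x,\qquad
 D_m(t):=\bigl(Q_j(v(t))-Q_j(u_0)\bigr)_{0\le j<m}.
\]
With the time averaging used in \cite{Lee}, the losses and the error are
\begin{equation}\label{eq:loss}
 \begin{gathered}
 \Lstd(v):=\norm{v(0)-u_0}^2+\frac1T\int_0^T\norm r^2\dd t,\qquad
 \LL_m(v):=\Lstd(v)+\frac1T\int_0^T|D_m|^2\dd t,\\
 E(v)^2:=\frac1T\int_0^T\norm{v-u}^2\dd t.
 \end{gathered}
\end{equation}
Thus $\LL_0=\Lstd$. We define $K_m(T)$ as the least constant such that $E(v)^2\le K_m(T)\LL_m(v)$ for all smooth $v$.

Throughout, $C$ and $c_0$ denote positive constants independent of $T$ and $v$. The notation $a\asymp b$ means $c_0b\le a\le Cb$. We write
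\[
 \delta:=\norm{v(0)-u_0}+\int_0^T\norm r\dd t.
\]
The Cauchy--Schwarz inequality and the identity $\frac{d}{dt}\norm v^2=2\ip vr$ give, respectively,
\begin{equation}\label{eq:trivial}
 \delta+\int_0^T|D_m|\dd t\le3T\LL_m(v)^{1/2},\qquad
 \norm{v(t)-u(t)}\le2\norm{u_0}+\delta.
\end{equation}

\subsection{Spectral gaps and Birkhoff coordinates}\label{sec:facts}
The periodic and antiperiodic eigenvalues of $-\partial_x^2+w$ are
\[
 \lambda_0<\lambda_1^-\le\lambda_1^+<\lambda_2^-\le\lambda_2^+<\cdots,
 \qquad\lambda_n^\pm=\pi^2n^2+O(1).
\]
The $n$th gap is \emph{open} if $\lambda_n^-<\lambda_n^+$. Otherwise it is closed, and we write $\tau_n:=\lambda_n^\pm$. The function $w$ is \emph{finite-gap} if only finitely many gaps are open.

For sequences indexed by $n\ge1$, let $Z^s$ (complex) and $\ell^1_p$ (real) be the spaces with norms
\[
 \norm z_s:=\Bigl(\sum n^{2s+1}|z_n|^2\Bigr)^{1/2},\qquad |\xi|_p:=\sum n^p|\xi_n|.
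\]
The unit sequences are $e_n$, and $\R^B$ denotes the sequences supported in a finite set $B$. We use the following published results.

\begin{enumerate}
\item[(F1)] For $j\ge1$, the density of $Q_j$ is $\frac12(\partial_x^{j-1}w)^2$ plus a polynomial in the derivatives of order at most $j-2$. Bounds on $Q_1,\dots,Q_k$ imply a bound in $H^{k-1}$. If a nontrivial linear combination of $\nabla Q_1(w),\dots,\nabla Q_k(w)$ is constant in $x$, then $w$ is finite-gap \cite{Lax,Novikov}.

\item[(F2)] There is a map $\Phi(w)=(c,z)$, with $c=\int w$, which is a real analytic diffeomorphism from $H^s(\T)$ onto $\R\times Z^s$ for every integer $s\ge0$. The spectrum depends only on $c$ and the \emph{actions} $I_n:=|z_n|^2$. The $n$th gap is open exactly when $I_n>0$. The KdV equation becomes
\[
 \dot c=0,\qquad\dot z_n=i\Omega_nz_n,\qquad\Omega_n:=\omega_n(I)+12\pi nc.
\]
For $j\ge1$ we have $Q_j(w-c)=h_j(I)$, where $h_j$ is real analytic near each nonnegative point of $\ell^1_{2j-1}$. The quantity $Q_j(w-c)$ is a polynomial in $Q_0(w),\dots,Q_j(w)$, and $Q_j(w)$ is a polynomial in $c,h_1,\dots,h_j$. See \cite{KP} and \cite[Theorem 1.1]{KM}.

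\item[(F3)] The map $I\mapsto(\omega_n(I)-(2\pi n)^3)_{n\ge1}$ is real analytic, with values in $\ell^2$, near each nonnegative point of $\ell^2$. Its differential is $-6\,\mathrm{Id}$ plus a compact operator \cite[Theorem 1.1]{KMMT}, \cite[Theorem 1.2(iv)]{KM}.

\item[(F4)] If the set $A$ of open gaps is finite, then $(\partial\omega_a/\partial I_b)_{a,b\in A}$ is negative definite. This follows from the nondegeneracy theorem of Krichever and Bikbaev--Kuksin \cite{BK}; see \cite[(1.11), (1.14)]{KK}.

\item[(F5)] Let $w$ be smooth with mean zero. Its Floquet discriminant satisfies
\[
 \Delta(\lambda)^2-4=4(\lambda_0-\lambda)\prod_{k\ge1}\frac{(\lambda_k^+-\lambda)(\lambda_k^--\lambda)}{\pi^4k^4}.
\]
If $I_n>0$, then
\[
 \frac{\partial\Delta(\lambda)}{\partial I_n}=-\frac1{\pi n}\prod_{k\ne n}\frac{\nu_k^n-\lambda}{\pi^2k^2},
 \qquad\nu_k^n\in[\lambda_k^-,\lambda_k^+].
\]
The integral of $(\partial\Delta/\partial I_n)/\sqrt{\Delta^2-4}$ over an open $k$th gap is $\pm\frac\pi2\delta_{nk}$ \cite[Appendices D and F]{KP}. Finally, $F:=\operatorname{arccosh}(\Delta/2)$ has the expansion
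\[
 F(-\kappa^2)\sim\kappa+\sum_{j\ge1}\frac{(-1)^jh_j(I)}{4^j\kappa^{2j+1}},\qquad\kappa\to+\infty.
\]
It may be differentiated in smooth directions, because $\nabla F$ is the diagonal Green function, whose expansion generates the gradients $\nabla Q_j$ \cite{GD}.
\end{enumerate}

\section{Error estimates with and without conservation laws}\label{sec:theory}

\subsection{The periodic KdV equation}\label{sec:statement}
Let $A$ be the set of open gaps of $u_0$, and let $N:=|A|\in\{1,2,\dots,\infty\}$. If $N=\infty$, set $m_1=m_2=\infty$. If $N<\infty$, split $A$ into maximal blocks of consecutive integers. Let $\sigma$ be the number of blocks that have odd length and do not contain $1$, and set
\begin{equation}\label{eq:thresholds}
 m_1:=\begin{cases}2,&N=1,\\N+2,&N\ge2,\end{cases}
 \qquad m_2:=N+\sigma+2.
\end{equation}

\begin{theorem}[Optimal stability constants]\label{thm:main}
Let $u_0\in C^\infty(\T)$ be real and nonconstant, and let $m\ge0$. Put $\gamma=4$ if $m<m_1$, $\gamma=3$ if $m_1\le m<m_2$, and $\gamma=2$ if $m\ge m_2$. There are $C,c_0>0$, depending only on $u_0$ and $m$, such that the following holds for all $T\ge1$. Every smooth $v$ satisfies
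\begin{equation}\label{eq:upper}
 \sup_{0\le t\le T}\norm{v(t)-u(t)}^2\le CT^\gamma\LL_m(v).
\end{equation}
Moreover, there is a smooth $\tilde v$ with
\begin{equation}\label{eq:lower}
 \tilde v(0)=u_0,\qquad D_m\equiv0,\qquad E(\tilde v)\ge c_0,\qquad\Lstd(\tilde v)\le CT^{-\gamma}.
\end{equation}
In particular, $K_m(T)\asymp T^\gamma$.
\end{theorem}

Since $D_m\equiv0$ in \eqref{eq:lower}, neither larger penalty weights nor exact enforcement of the constraints can improve the exponent.

Table~\ref{tab:examples} gives examples. Mass, momentum and energy give the exponent $2$ exactly for cnoidal waves of minimal period $1$. For a cosine datum, all gaps are open by Ince's theorem \cite{Ince}. The same is true of a generic smooth datum, because each set $\{I_n=0\}$ is closed and nowhere dense by (F2).

\begin{table}[ht]
\centering
\caption{The exponent $\gamma$ when $m$ conservation laws are penalized.}\label{tab:examples}
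\begin{tabular}{llcccccc}
\hline
Initial datum&$A$&$m\le1$&$2$&$3$&$4$&$5$&$\ge6$\\
\hline
cnoidal wave, one crest&$\{1\}$&4&3&2&2&2&2\\
cnoidal wave, $a\ge2$ crests&$\{a\}$&4&3&3&2&2&2\\
two-gap&$\{1,2\}$&4&4&4&2&2&2\\
two-gap&$\{2,5\}$&4&4&4&3&3&2\\
$b\cos2\pi x$, $b\ne0$&all $n$&4&4&4&4&4&4\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:standard}, \ref{thm:middle} and~\ref{thm:uniform} below. We first relate the error to the drift of the actions, and then find which drifts the conservation laws allow.

\subsection{Action drift and phase error}\label{sec:phase}
Write $\Phi(u_0)=(c^0,z^0)$ and $\Phi(v(t))=(c(t),z(t))$. Let $I^0$ and $I(t)$ be the corresponding actions, and put
\[
 g(t):=|c(t)-c^0|+|I(t)-I^0|_1.
\]
The \emph{torus} of a function $w_*$ is the set of functions with the same mean and actions. It is compact in $L^2$ by (F2). A $C^1$ map is Lipschitz, with bounded differential, on a small uniform neighborhood of a compact set. We apply this to $\Phi$ near a torus and to $\Phi^{-1}$ near its image.

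\begin{lemma}\label{lem:basic}
Let $w_*$ be smooth. There are $\eps_0,C>0$, depending only on $w_*$, such that if $\norm{u_0-w_*}_{H^1}\le\eps_0$ and $\delta\le\eps_0$, then for $0\le t\le T$,
\begin{gather}
 g(t)+\Bigl(\sum n\bigl(|z_n(t)|-|z_n^0|\bigr)^2\Bigr)^{1/2}\le C\delta,\label{eq:orbital}\\
 \norm{v(t)-u(t)}\le C\delta+C\int_0^tg.\label{eq:basic}
\end{gather}
\end{lemma}
\begin{proof}
By (F2) and the chain rule,
\[
 \dot c=\int_\T r,\qquad\dot z_n=i\Omega_n(c,I)z_n+\bigl(d\Phi(v)r\bigr)_n.
\]
Let $\Theta_n(t):=\int_0^t\Omega_n(c,I)$ and $y_n:=e^{-i\Theta_n}z_n$. As long as $v$ stays in a fixed small neighborhood of the torus of $w_*$, Minkowski's inequality gives
\[
 |c(t)-c^0|+\norm{y(t)-z^0}_0\le C\delta.
\]
Since $|y_n|=|z_n|$, the distance from $v(t)$ to that torus is then at most $C\eps_0$. For small $\eps_0$, continuity in $t$ shows that $v$ never leaves the neighborhood. This proves \eqref{eq:orbital}, because $|I-I^0|_1\le\norm{y-z^0}_0(\norm y_0+\norm{z^0}_0)$.

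The exact solution has coordinates $e^{it\Omega_n^0}z_n^0$, where $\Omega_n^0:=\Omega_n(c^0,I^0)$. For small $\eps_0$, (F3) gives $|\Omega_n(c,I)-\Omega_n^0|\le Cng$. Hence
\[
 |z_n(t)-e^{it\Omega_n^0}z_n^0|\le|y_n(t)-z_n^0|+Cn|z_n^0|\int_0^tg.
\]
We take the $Z^0$ norm, use $\norm{z^0}_1\le C$, and apply $\Phi^{-1}$ to obtain \eqref{eq:basic}.
\end{proof}

The next lemma turns a curve of actions into an approximation with a large error. Opening a closed gap costs more than changing an open one, because the amplitude is the square root of the action.

\begin{lemma}\label{lem:construct}
Let $B_0$ and $B_1$ be finite sets of open and of closed gaps of $u_0$, respectively. Let $a\in A$, $M\ge1$ and $0\le\beta\le M$. Suppose that $I(s)\in I^0+\R^{B_0\cup B_1}$, $0\le s\le s_0$, is a smooth curve with $I(0)=I^0$ such that
\begin{enumerate}
\item[(i)] $I_n(s)\ge I_n^0/2$ and $|I_n'(s)|\le M$ for $n\in B_0$;
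\item[(ii)] $I_n(s)=s\alpha_n(s)^2$ for $n\in B_1$, with $\alpha_n$ smooth and $\sum_{B_1}n(|\alpha_n|+|\alpha_n'|)^2\le\beta^2$;
\item[(iii)] $s/M\le|\omega_a(I(s))-\omega_a(I^0)|\le Ms$.
\end{enumerate}
Then for every $T\ge1$ there is a smooth $\tilde v$, with mean $c^0$ and actions on this curve at all times, such that
\[
 \tilde v(0)=u_0,\qquad E(\tilde v)\ge c_0,\qquad\Lstd(\tilde v)\le C(T^{-4}+\beta^2T^{-3}).
\]
The constants depend only on $u_0,B_0,a,M,s_0$.
\end{lemma}
\begin{proof}
Put $s(t):=\eta t^2/T^3$, where $0<\eta\le\min\{s_0,1/M\}$. Define the amplitudes
\[
 R_n(t):=\sqrt\eta\,tT^{-3/2}\alpha_n(s(t))\quad(n\in B_1),\qquad
 R_n(t):=\sqrt{I_n(s(t))}\quad(n\notin B_1).
\]
Write $z_n^0=|z_n^0|e^{i\vartheta_n}$ and set
\[
 z_n(t):=R_n(t)\exp\Bigl(i\vartheta_n+i\int_0^t\Omega_n\bigl(c^0,I(s(t'))\bigr)\dd t'\Bigr),
 \qquad\tilde v:=\Phi^{-1}(c^0,z).
\]
Since $z^0$ decays faster than any power, (F2) and (F3) show that $\tilde v$ is smooth. Its distance to the torus of $u_0$ is $O(\sqrt\eta)$. We fix $\eta$ so small that the Lipschitz bounds for $\Phi$ and $\Phi^{-1}$ apply.

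The residual is the image under $d\Phi^{-1}$ of $(0,(\dot z_n-i\Omega_nz_n)_n)$. By (i) and (ii),
\[
 \norm r^2\le C\sum n|\dot R_n|^2\le C(T^{-4}+\beta^2T^{-3}).
\]
By (iii), the difference $\omega_a(I(s))-\omega_a(I^0)$ has one sign for $s>0$. The phase difference $\Theta(t)$ between the $a$th coordinates of $\tilde v$ and $u$ therefore satisfies $\eta t^3/(3MT^3)\le|\Theta(t)|\le1$. Consequently,
\[
 C\norm{\tilde v(t)-u(t)}\ge|z_a^0|\,|\sin\Theta(t)|\ge c_0t^3/T^3,
\]
which gives the lower bound for $E(\tilde v)$.
\end{proof}

\subsection{The conservation laws near a finite-gap function}\label{sec:linear}
Let $w_*$ be a nonconstant finite-gap function with actions $I^*$. In this subsection $A,N,\sigma,m_1,m_2$ refer to $w_*$, and all differentials are taken at $I^*$. We write $h^{(k)}:=(h_1,\dots,h_k)$ and $x_-:=\max\{-x,0\}$.

The action of a closed gap can only increase. This is why finitely many conservation laws can control infinitely many actions. The count of odd blocks in the next lemma is the one that appears in Gale's evenness condition for cyclic polytopes \cite{Gale}, and part (c) is a quantitative form of the Lyapunov argument in \cite{ND}.

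\begin{lemma}\label{lem:linear}
\leavevmode
\begin{enumerate}
\item[(a)] The map $dh^{(N)}:\R^A\to\R^N$ is invertible. For each $j\ge1$, we have $\partial h_j/\partial I_n=(2\pi n)^{2j-1}(1+o(1))$ as $n\to\infty$.
\item[(b)] Let $k=m_1-1$. If $\xi\in\ell^1_{2k-1}$ and $\xi_n\ge0$ for $n\notin A$, then
\[
 |\xi|_{2k-1}\le C|dh^{(k)}\xi|+C\sum_{n\notin A}n\xi_n.
\]
\item[(c)] Let $k=m_2-1$. For every $\xi\in\ell^1_{2k-1}$,
\[
 |\xi|_{2k-1}\le C|dh^{(k)}\xi|+C\sum_{n\notin A}n^{2k-1}(\xi_n)_-.
\]
\item[(d)] Let $k=m_2-2$ and $a\in A$. There is a finitely supported $\xi$ with $\xi_n\ge0$ for $n\notin A$, $dh^{(k)}\xi=0$ and $d\omega_a\xi\ne0$, such that $dh^{(k)}$ maps $\R^{A\cup\operatorname{supp}\xi}$ onto $\R^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
$\bullet$ \emph{A generating function.}
We may assume that $w_*$ has mean zero. For $\lambda<\lambda_0$, let
\[
 W(\lambda):=\Bigl((\lambda_0-\lambda)\prod_{a\in A}(\lambda_a^+-\lambda)(\lambda_a^--\lambda)\Bigr)^{1/2}.
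\]
In $\partial F/\partial I_n=(\partial\Delta/\partial I_n)/\sqrt{\Delta^2-4}$, the factors belonging to closed gaps cancel. Thus (F5) gives, as series in $1/\kappa$,
\begin{equation}\label{eq:generating}
 \sum_{j\ge1}\frac{(-1)^{j-1}}{4^j\kappa^{2j+1}}\frac{\partial h_j}{\partial I_n}
 =\frac{\pi n}2\,\frac{\rho_n(-\kappa^2)}{W(-\kappa^2)},
\end{equation}
where $\nu_a^n\in[\lambda_a^-,\lambda_a^+]$ and
\[
 \rho_n(\lambda):=\prod_{a\in A\setminus\{n\}}(\nu_a^n-\lambda)\quad(n\in A),\qquad
 \rho_n(\lambda):=\frac{\prod_{a\in A}(\nu_a^n-\lambda)}{\tau_n-\lambda}\quad(n\notin A).
\]
For $n\notin A$, we obtain \eqref{eq:generating} by applying (F5) at $I^*+se_n$ and letting $s\downarrow0$ along a sequence on which the $\nu_a^n$ converge. The gap integrals in (F5) show that the $\rho_n$, $n\in A$, are linearly independent. They are therefore a basis of the polynomials of degree less than $N$.

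For a finitely supported $\xi$, partial fractions give
\begin{equation}\label{eq:partial}
 \sum_nn\xi_n\rho_n(\lambda)=p_\xi(\lambda)+\sum_{n\notin A}\frac{b_n\xi_n}{\tau_n-\lambda},
 \qquad b_n:=n\prod_{a\in A}(\nu_a^n-\tau_n),
\end{equation}
where $p_\xi$ is a polynomial of degree less than $N$. The location of the $\nu_a^n$ implies
\begin{equation}\label{eq:signs}
 |b_n|\asymp n^{2N+1},\qquad\operatorname{sign}b_n=(-1)^{|\{a\in A:\,a<n\}|}.
\end{equation}
In particular, the sequence $(b_n)_{n\notin A}$ changes sign exactly $\sigma$ times.

Since $W(-\kappa^2)\sim\kappa^{2N+1}$, \eqref{eq:generating} shows that $dh^{(k)}\xi=0$ if and only if \eqref{eq:partial} is $O(|\lambda|^{N-k-1})$ at infinity. Put $M_i(\xi):=\sum_{n\notin A}b_n\tau_n^i\xi_n$. For $k\ge N$, expansion in $1/\lambda$ gives
\begin{equation}\label{eq:kernel}
 dh^{(k)}\xi=0\quad\Longleftrightarrow\quad p_\xi=0\ \text{ and }\ M_i(\xi)=0\ \text{ for }0\le i<k-N.
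\end{equation}
Each of these $M_i$ is therefore a linear combination of $dh_1,\dots,dh_k$. By \eqref{eq:signs} and density, it follows that
\begin{equation}\label{eq:moments}
 |M_i(\xi)|\le C|dh^{(k)}\xi|\qquad(\xi\in\ell^1_{2k-1},\ 0\le i<k-N).
\end{equation}

\smallskip
\noindent$\bullet$ \emph{Part (a).}
Invertibility follows from \eqref{eq:kernel} with $k=N$. For $n\notin A$, the right side of \eqref{eq:generating} is $\pi n/(2\kappa(\kappa^2+\tau_n))$ times a power series in $\kappa^{-2}$. That series has constant term one, and each of its coefficients is bounded uniformly in $n$. Comparing coefficients gives
\[
 \frac{\partial h_j}{\partial I_n}=4^j\,\frac{\pi n}2\,\tau_n^{j-1}\bigl(1+O(n^{-2})\bigr),
\]
which proves (a). As a consequence,
\begin{equation}\label{eq:open}
 \sum_{a\in A}|\xi_a|\le C|dh^{(N)}\xi|+C\sum_{n\notin A}n^{2N-1}|\xi_n|.
\end{equation}

\smallskip
\noindent$\bullet$ \emph{Part (b).}
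If $N=1$, then $k=1$ and \eqref{eq:open} suffices. If $N\ge2$, then $k=N+1$. The $b_n$ with $n>\max A$ have one sign, so
\[
 \sum_{n>\max A}n^{2N+1}\xi_n\le C|M_0(\xi)|+C\sum_{n\notin A,\ n<\max A}\xi_n.
\]
We conclude by \eqref{eq:moments} and \eqref{eq:open}.

\smallskip
\noindent$\bullet$ \emph{Part (c).}
Here $k=N+\sigma+1$. Pick one index $a$ in each of the $\sigma$ counted blocks. Let $P$ be a real polynomial of degree $\sigma$ whose zeros are the corresponding $\lambda_a^-$. By \eqref{eq:signs}, its sign can be chosen so that $b_nP(\tau_n)\asymp n^{2k-1}$ for all $n\notin A$. The sum $\sum_{n\notin A}b_nP(\tau_n)\xi_n$ is a combination of $M_0(\xi),\dots,M_\sigma(\xi)$. Now use $|\xi_n|=\xi_n+2(\xi_n)_-$ together with \eqref{eq:moments} and \eqref{eq:open}.

\smallskip
\noindent$\bullet$ \emph{Part (d).}
Here $k=N+\sigma$. Choose closed gaps $n_0<\dots<n_\sigma$ at which $b_n$ alternates in sign, and let $B:=A\cup\{n_0,\dots,n_\sigma\}$. For $\xi\in\R^B$, the $\sigma$ moment conditions in \eqref{eq:kernel} say that
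\[
 b_{n_i}\xi_{n_i}=\text{const}\cdot\prod_{l\ne i}(\tau_{n_i}-\tau_{n_l})^{-1}.
\]
These products also alternate in sign. The condition $p_\xi=0$ then determines the entries of $\xi$ on $A$. Thus the kernel of $dh^{(k)}$ in $\R^B$ is spanned by one vector $\xi^0$, which we can take positive at every $n_i$. Since $|B|=k+1$, the map $dh^{(k)}:\R^B\to\R^k$ is onto.

For each $n\notin B$, the kernel therefore contains a vector $\xi^n\in e_n+\R^B$. After adding a multiple of $\xi^0$, it too is positive at every $n_i$. The vectors $\xi^0$ and $\xi^n$ span all finitely supported elements of the kernel.

Suppose that $d\omega_a$ vanishes on all of them. Then $\partial\omega_a/\partial I_n=\sum_{j\le k}\beta_j\,\partial h_j/\partial I_n$ for all $n$ and some numbers $\beta_j$. The left side is bounded in $n$ by (F3), so the asymptotics in (a) force all $\beta_j$ to vanish. This contradicts (F4). Hence one of the vectors $\xi^0,\xi^n$ has the required properties.
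\end{proof}

The residual controls $v$ only in $L^2$, whereas $h_k$ can be linearized only in a stronger norm. The constraints themselves supply the missing control.

\begin{lemma}\label{lem:compact}
Let $k\ge1$ and $\theta>0$. There are $0<\eps_1\le\eps_0$ and $C>0$, depending only on $w_*,k,\theta$, with the following property. If $\norm{u_0-w_*}_{H^k}$, $\delta$ and $|D_{k+1}(t)|$ are at most $\eps_1$, then $\xi:=I(t)-I^0$ satisfies
\[
 |dh^{(k)}\xi|\le C|D_{k+1}(t)|+\theta|\xi|_{2k-1}.
\]
\end{lemma}
\begin{proof}
We first show that $I^0$ and $I(t)$ tend to $I^*$ in $\ell^1_{2k-1}$, uniformly, as $\eps_1\to0$. For $I^0$ this follows from (F2). For $I(t)$, take any sequence $w_i$ of such functions $v(t)$ with $\eps_1\to0$. By \eqref{eq:orbital}, a subsequence converges in $L^2$ to a point $w_\infty$ of the torus of $w_*$. Also $Q_j(w_i)\to Q_j(w_*)=Q_j(w_\infty)$ for $j\le k$.

If $k\ge2$, then (F1) shows that the subsequence is bounded in $H^{k-1}$. It therefore converges weakly in $H^{k-1}$ and strongly in $C^{k-2}$. The lower order part of $Q_k$ converges, and hence $\norm{\partial_x^{k-1}w_i}\to\norm{\partial_x^{k-1}w_\infty}$. So the convergence is strong in $H^{k-1}$ for every $k\ge1$, and (F2) gives the convergence of the actions.

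For small $\eps_1$, the mean value theorem now yields
\[
 |h^{(k)}(I(t))-h^{(k)}(I^0)-dh^{(k)}\xi|\le\theta|\xi|_{2k-1}.
\]
Finally, $|h^{(k)}(I(t))-h^{(k)}(I^0)|\le C|D_{k+1}(t)|$, since $h^{(k)}$ is a polynomial function of $Q_0,\dots,Q_k$.
\end{proof}

\subsection{The three estimates}\label{sec:three}
We begin with the standard loss. Its bound remains sharp as long as fewer than $m_1$ conservation laws are used.

\begin{theorem}[Standard loss estimate]\label{thm:standard}
For every nonconstant smooth $u_0$, the bound \eqref{eq:upper} holds with $\gamma=4$ and $\LL_0=\Lstd$ on the right. For every $m<m_1$, there is $\tilde v$ satisfying \eqref{eq:lower} with $\gamma=4$.
\end{theorem}
\begin{proof}
$\bullet$ \emph{Upper bound.}
Take $w_*=u_0$ in Lemma~\ref{lem:basic}. If $\delta\le\eps_0$, it gives $\norm{v(t)-u(t)}\le CT\delta$. If $\delta>\eps_0$, the same bound follows from the second inequality in \eqref{eq:trivial}. The first inequality in \eqref{eq:trivial} then gives \eqref{eq:upper}.

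For the lower bounds we apply Lemma~\ref{lem:construct} to a curve on which $h_1,\dots,h_{m-1}$ are constant. Then $D_m\equiv0$ by (F2).

\smallskip
\noindent$\bullet$ \emph{Lower bound for $N=1$.}
Here $m\le1$ and $A=\{a\}$. By (F4), we can use $I(s)=I^0+se_a$, with $\beta=0$.

\smallskip
\noindent$\bullet$ \emph{Lower bound for $2\le N<\infty$.}
It suffices to treat $m=N+1$. By Lemma~\ref{lem:linear}(a) and the implicit function theorem in $\ell^1_{2N-1}$, the level set of $h^{(N)}$ near $I^0$ is a graph $\{G(f)+f\}$. Here $f$ ranges over a ball of sequences vanishing on $A$, and $G$ is an analytic map into $\R^A$ with $G(0)=I^0$. We shrink the ball so that the first two derivatives of $G$ are bounded. For large $n$, set
\[
 f_n:=(2\pi n)^{1-2N}e_n,\qquad I^{(n)}(s):=G(sf_n)+sf_n.
\]
We have $|f_n|_{2N-1}\le1$ and $f_n\to0$ in $\ell^2$. Lemma~\ref{lem:linear}(a) gives $dh^{(N)}f_n\to(0,\dots,0,1)$. Therefore $dG(0)f_n$ converges to a nonzero $\xi\in\R^A$.

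By (F4), $d\omega_a\xi\ne0$ for some $a\in A$. By (F3), the derivative of $\omega_a(I^{(n)}(s))$ at $s=0$ tends to $d\omega_a\xi$, and the second derivative is bounded uniformly in $n$ for small $s$. Thus Lemma~\ref{lem:construct} applies with $B_0=A$ and $B_1=\{n\}$, with $M$ and $s_0$ independent of large $n$, and with
\[
 \beta^2=n(2\pi n)^{1-2N}\le n^{-2}.
\]
Choosing $n\ge\sqrt T$ gives $\Lstd(\tilde v)\le CT^{-4}$.

\smallskip
\noindent$\bullet$ \emph{Lower bound for $N=\infty$.}
We may assume $k:=m-1\ge1$. Suppose that a nontrivial combination $\Lambda$ of $h_1,\dots,h_k$ had $\partial\Lambda/\partial I_n=0$ at $I^0$ for all $n\in A$. Then $\partial\Lambda/\partial\bar z_n=z_n\,\partial\Lambda/\partial I_n$ would vanish for all $n$. So $u_0-c^0$ would be a critical point of $\Lambda$ among functions of mean zero, and it would be finite-gap by (F1). Hence there is a finite $B\subset A$ such that $dh^{(k)}(I^0)$ maps $\R^B$ onto $\R^k$.

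By the compactness in (F3), we can choose a set $B'\subset A$ of $k+1$ large indices on which the matrix $(\partial\omega_a/\partial I_b)$ is invertible. There is a nonzero $\xi\in\R^{B'}$ with $dh^{(k)}(I^0)\xi=0$, and then $d\omega_a(I^0)\xi\ne0$ for some $a\in B'$. The level set of $h^{(k)}$ in $I^0+\R^{B\cup B'}$ is a manifold near $I^0$. We apply Lemma~\ref{lem:construct}, with $\beta=0$, to a curve in it with tangent $\xi$.
\end{proof}

The case $2\le N<\infty$ explains the exception for $N=1$ in \eqref{eq:thresholds}. For $N\ge2$, a ripple of very high frequency can carry a fixed amount of $Q_N$ at almost no cost in $L^2$. This is impossible for $Q_1$, which is half the squared $L^2$ norm.

\begin{remark}[Other conserved quantities]\label{rem:any}
Let $N=\infty$, and let $\mathcal G:H^p(\T)\to\R^l$, with $p\ge0$ an integer, be any $C^2$ map conserved by the KdV flow. If $D_m$ in \eqref{eq:loss} is replaced by $\mathcal G(v(t))-\mathcal G(u_0)$, the best constant is still of order $T^4$.

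Indeed, by (F4), the finite-gap tori with rationally independent frequencies are dense. The map $\mathcal G$ is constant on each of them, so by continuity it depends only on $(c,I)$. Choose $B'$ as in the last proof, with $l+1$ elements, and a nonzero $\xi\in\R^{B'}$ along which the derivative of $\mathcal G$ vanishes. Apply Lemma~\ref{lem:construct} to $I^0+s\xi$. The construction uses only $s\le1/T$, so $|\mathcal G(\tilde v)-\mathcal G(u_0)|^2\le CT^{-4}$.
\end{remark}

With $m_1$ conservation laws, the frequencies can drift only at second order in $\delta$.

\begin{theorem}[Intermediate estimate]\label{thm:middle}
Let $u_0$ be nonconstant and finite-gap. If $m\ge m_1$, then \eqref{eq:upper} holds with $\gamma=3$. If $m<m_2$, there is $\tilde v$ satisfying \eqref{eq:lower} with $\gamma=3$.
\end{theorem}
\begin{proof}
$\bullet$ \emph{Upper bound.}
Take $w_*=u_0$ and $k=m_1-1$. In Lemma~\ref{lem:compact}, take $\theta=1/(2C)$ with $C$ from Lemma~\ref{lem:linear}(b). Suppose first that $\delta\le\eps_1$ and $T\delta^2\le1$.

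For $n\notin A$, the entries of $\xi=I(t)-I^0$ are $|z_n(t)|^2\ge0$, and \eqref{eq:orbital} gives $\sum_{n\notin A}n\xi_n\le C\delta^2$. If $|D_m(t)|\le\eps_1$, the two lemmas give
\[
 |\xi|_{2k-1}\le C|D_m(t)|+\tfrac12|\xi|_{2k-1}+C\delta^2.
\]
The left side is finite because $v$ is smooth. Also $|c(t)-c^0|\le|D_m(t)|$. Hence
\[
 g(t)\le C|D_m(t)|+C\delta^2.
\]
If $|D_m(t)|>\eps_1$, this inequality follows directly from \eqref{eq:orbital}. Now \eqref{eq:basic} and $T\delta^2\le\sqrt T\delta$ yield
\[
 \norm{v(t)-u(t)}\le C\sqrt T\,\delta+C\int_0^T|D_m|\dd t.
\]
If $\delta>\eps_1$ or $T\delta^2>1$, this bound follows from the second inequality in \eqref{eq:trivial}. The first inequality there gives \eqref{eq:upper}.

\smallskip
\noindent$\bullet$ \emph{Lower bound.}
Take $k=m_2-2\ge m-1$ and $\xi$ from Lemma~\ref{lem:linear}(d). The level set of $h^{(k)}$ in $I^0+\R^{A\cup\operatorname{supp}\xi}$ is a manifold near $I^0$, and it contains a smooth curve $I(s)=I^0+s\xi+O(s^2)$. On $B_1:=\operatorname{supp}\xi\setminus A$ we have $\xi_n>0$. So $I_n(s)/s$ is smooth and positive there for small $s\ge0$. Lemma~\ref{lem:construct} applies with $B_0=A$ and a fixed $\beta$.
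\end{proof}

With $m_2$ conservation laws, the second order drift disappears as well. We state this in a form that also covers nearby data with infinitely many open gaps.

\begin{theorem}[Uniform estimate with conservation laws]\label{thm:uniform}
Let $w_*$ be nonconstant and finite-gap, and let $m\ge m_2(w_*)$. There are $\eps_*,C>0$, depending only on $w_*$ and $m$, such that the following holds whenever $u_0$ is smooth and $\eps:=\norm{u_0-w_*}_{H^{2m}}\le\eps_*$. For all $T\ge1$ and all smooth $v$,
\begin{equation}\label{eq:uniform}
 \sup_{0\le t\le T}\norm{v(t)-u(t)}\le C(1+\eps T)\,\delta+C\int_0^T|D_m|\dd t.
\end{equation}
Consequently, $K_m(T)\le C(T^2+\eps^2T^4)$, and \eqref{eq:upper} holds with $\gamma=2$ when $u_0=w_*$. Conversely, for every nonconstant smooth $u_0$ there is $\tilde v$ satisfying \eqref{eq:lower} with $\gamma=2$ for all $m$ at once.
\end{theorem}
\begin{proof}
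$\bullet$ \emph{Upper bound.}
Let $A$ be the set of open gaps of $w_*$, and let $k=m_2(w_*)-1$. In Lemma~\ref{lem:compact}, take $\theta=1/(2C)$ with $C$ from Lemma~\ref{lem:linear}(c). Choose $\eps_*\le\eps_1$ so that $\Phi$ is Lipschitz on the $\eps_*$-ball about $w_*$ in $H^{2m}$. By \eqref{eq:trivial}, we may assume $\delta\le\eps_1$.

The sequence $\xi=I(t)-I^0$ satisfies $(\xi_n)_-\le2|z_n^0|\,\bigl||z_n(t)|-|z_n^0|\bigr|$. By \eqref{eq:orbital} and the Cauchy--Schwarz inequality,
\[
 \sum_{n\notin A}n^{2k-1}(\xi_n)_-\le C\delta\Bigl(\sum_{n\notin A}n^{4k-3}|z_n^0|^2\Bigr)^{1/2}\le C\eps\delta.
\]
The last step uses that the coordinates of $w_*$ vanish outside $A$. If $|D_m(t)|\le\eps_1$, Lemmas~\ref{lem:linear}(c) and~\ref{lem:compact} give, after absorbing $\frac12|\xi|_{2k-1}$,
\[
 g(t)\le C|D_m(t)|+C\eps\delta.
\]
If $|D_m(t)|>\eps_1$, this follows from \eqref{eq:orbital}. Substitution into \eqref{eq:basic} proves \eqref{eq:uniform}, and \eqref{eq:trivial} gives the stated consequences.

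\smallskip
\noindent$\bullet$ \emph{Lower bound.}
Choose an open gap $a$ of $u_0$. Define $\tilde v(t)$ by multiplying the $a$th coordinate of $u(t)$ by $e^{it/T}$. Then $\tilde v$ stays on the torus of $u_0$, so it conserves every $Q_j$. The Lipschitz bounds for $\Phi^{-1}$ and $\Phi$ give $\norm r\le C/T$ and $\norm{\tilde v(t)-u(t)}\ge c_0t/T$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Stable waves of nonintegrable equations}\label{sec:waves}
For a single stable wave, the three regimes do not depend on integrability. We use a setting modeled on \cite{GSS} and the decomposition of \cite{Weinstein,FGJS}. The notation of this subsection is independent of the preceding ones.

Let $X=H^s$, $s>0$, be a space of real or complex functions on $\T^d$ or $\R^d$. Let $\ip\cdot\cdot$ be the real $L^2$ product and $\nabla$ the corresponding gradient. Consider
\[
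 u_t=J\nabla H(u),
\]
where $J$ is a skew-symmetric Fourier multiplier of finite order. We assume that $H\in C^2(X)$ has a Hessian that is Lipschitz on bounded sets, and that $\nabla H$ and $J\nabla H$ are continuous from $H^\infty$ to $X$.

Let $P=(P_1,\dots,P_n)$ consist of continuous polynomials of degree at most two on $X$ whose gradients preserve $H^\infty$. Let $R(\theta)=\exp(\sum_{j\le k}\theta_jB_j)$, $1\le k\le n$, be a group of translations and phase rotations that commutes with $J$ and preserves $H$ and $P$. We assume $J\nabla P_j(w)=B_jw$ for $j\le k$ and $J\nabla P_j=0$ for $j>k$. Then $H$ and $P$ are conserved. The wave is subject to two conditions.
\begin{enumerate}
\item[(S1)] For $p$ near $p^0\in\R^n$ there are $\varphi_p\in H^\infty$ and $c(p)\in\R^n$, smooth in $p$, with $P(\varphi_p)=p$ and $\nabla H(\varphi_p)=\sum_jc_j(p)\nabla P_j(\varphi_p)$. For $j\le k$, we have $\partial_{p_j}\varphi_p|_{p^0}=J\zeta_j$ with $\zeta_j\in H^\infty$.
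\item[(S2)] Put $\varphi:=\varphi_{p^0}$ and $S:=H-c(p^0)\cdot P$. Then $\ip{S''(\varphi)\eta}\eta\ge c_0\norm\eta_X^2$ for all $\eta\in X$ orthogonal to every $\nabla P_j(\varphi)$ and every $B_j\varphi$.
\end{enumerate}
Write $\bar c:=(c_1,\dots,c_k)$. The solution to be approximated is $u(t)=R(t\bar c(p^0))\varphi$.

One example is $u_t=i(\Delta u+|u|^\alpha u)$ on $\R^d$, with $d\le3$ and $1\le\alpha<4/d$. Here $X=H^1$, $J=-i$, and $P$ consists of the mass and the momentum. Let $\phi_\mu$ be the positive radial solution of $-\Delta\phi+\mu\phi=\phi^{\alpha+1}$, and let $u=e^{it}\phi_1$. Since $\norm{\phi_\mu}^2=\mu^{2/\alpha-d/2}\norm{\phi_1}^2$, scaling and Galilean boosts give (S1). Condition (S2) is the classical coercivity of the linearized operators \cite{Weinstein,Kwong}.

For $J=\partial_x$ on $\T$, with $P$ the momentum and the mass, the condition on $\zeta_1$ is automatic. It fails for KdV solitons on the line, which we do not treat.

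For $v\in C^1([0,T];H^\infty)$, define $r:=v_t-J\nabla H(v)$, and define $\delta$ and $\Lstd$ with the norm of $X$. Put
\[
 D_P:=P(v)-p^0,\qquad D_H:=H(v)-H(\varphi),\qquad
 E(v)^2:=\frac1T\int_0^T\min\{1,\norm{v-u}_X^2\}\dd t.
\]
Let $K_{\rm std}$, $K_P$ and $K_{P,H}$ be the best constants when $D_m$ in \eqref{eq:loss} is replaced by $0$, $D_P$ and $(D_P,D_H)$, respectively.

\begin{theorem}[Estimates for stable waves]\label{thm:waves}
Under these assumptions, for $T\ge1$,
\[
 K_{\rm std}(T)\le CT^4,\qquad K_P(T)\le CT^3,\qquad K_{P,H}(T)\asymp T^2.
\]
If $d\bar c(p^0)\ne0$, then $K_{\rm std}(T)\asymp T^4$. For the NLS ground states above, $K_{\rm std}(T)\asymp T^4$ and $K_P(T)\asymp T^3$.
\end{theorem}
\begin{proof}
$\bullet$ \emph{Distance to the orbit.}
Write $\partial_j\varphi:=\partial_{p_j}\varphi_p|_{p^0}$. By (S1), for $i,j\le k$,
\begin{equation}\label{eq:dual}
 \ip{B_i\varphi}{\zeta_j}=-\ip{\nabla P_i(\varphi)}{\partial_j\varphi}=-\delta_{ij},\qquad
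 S''(\varphi)\partial_j\varphi=\sum_{l\le n}\partial_{p_j}c_l\,\nabla P_l(\varphi).
\end{equation}
Invariance gives $S''(\varphi)B_j\varphi=0$ and $P'(\varphi)B_j\varphi=0$.

Suppose that $P'(\varphi)\eta=0$ and $\eta\perp\zeta_1,\dots,\zeta_k$. Write $\eta=\eta^\perp+\sum a_jB_j\varphi$, with $\eta^\perp$ orthogonal to the $B_j\varphi$. Then $a_j=\ip{\eta^\perp}{\zeta_j}$, so $\norm\eta_X\le C\norm{\eta^\perp}_X$. Applying (S2) to $\eta^\perp$ shows that $S''(\varphi)$ is coercive on these $\eta$. Hence, for a large constant $M$, the conserved and invariant functional
\[
 \Lambda(w):=S(w)-S(\varphi)+M|P(w)-p^0|^2
\]
satisfies $\Lambda(\varphi+\eta)\asymp\norm\eta_X^2$ and $\norm{\Lambda'(\varphi+\eta)}_{X^*}\le C\norm\eta_X$ for all small $\eta\perp\zeta_1,\dots,\zeta_k$.

Since $E\le1$, we may assume that $\delta$ is small. While $v$ is close to the orbit of $\varphi$, \eqref{eq:dual} and the implicit function theorem give a $C^1$ decomposition
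\[
 v(t)=R(\theta(t))(\varphi+\eta(t)),\qquad\eta(t)\perp\zeta_1,\dots,\zeta_k,\qquad
 |\theta(0)|+\norm{\eta(0)}_X\le C\delta.
\]
We have $\frac d{dt}\Lambda(v)=\Lambda'(v)r\le C\Lambda(v)^{1/2}\norm r_X$. Thus $\norm\eta_X\le C\delta$, and the decomposition persists on $[0,T]$. The definition of $\Lambda$ then gives
\begin{equation}\label{eq:eta}
 |D_P|\le C\delta,\qquad\norm\eta_X^2\le C\min\{\delta^2,|D_P|+|D_H|\}.
\end{equation}

\smallskip
\noindent$\bullet$ \emph{Upper bounds.}
The remainder satisfies
\[
 \eta_t=-\sum_{i\le k}(\dot\theta_i-c_i(p^0))B_i(\varphi+\eta)+J\nabla S(\varphi+\eta)+R(-\theta)r.
\]
Pairing with $\zeta_j$ gives
\[
 \sum_{i\le k}(\dot\theta_i-c_i(p^0))\bigl(\delta_{ij}+\ip\eta{B_i\zeta_j}\bigr)
 =\ip{\nabla S(\varphi+\eta)}{\partial_j\varphi}-\ip{R(-\theta)r}{\zeta_j}.
\]
By \eqref{eq:dual} and $P'(\varphi)\eta=D_P+O(\norm\eta_X^2)$, the first term on the right is $O(|D_P|+\norm\eta_X^2)$. Integrating in time, we obtain
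\[
 \norm{v(t)-u(t)}_X\le\norm{\eta(t)}_X+C|\theta(t)-t\bar c(p^0)|
 \le C\delta+C\int_0^T\bigl(|D_P|+\norm\eta_X^2\bigr)\dd t.
\]
By \eqref{eq:eta}, the right side is bounded by a constant times each of
\[
 T\delta,\qquad\delta+T\delta^2+\int_0^T|D_P|\dd t,\qquad\delta+\int_0^T(|D_P|+|D_H|)\dd t.
\]
Since $\min\{1,T\delta^2\}\le\sqrt T\delta$, the three upper bounds follow from the Cauchy--Schwarz inequality.

\smallskip
\noindent$\bullet$ \emph{Lower bounds of order $T^2$ and $T^4$.}
The $B_j\varphi$ are independent by \eqref{eq:dual}, so $\norm{R(\theta)\varphi-\varphi}_X\ge c_0|\theta|$ for small $\theta$. Fix a small $\epsilon>0$. The function $R(\epsilon te_1/T)u(t)$ conserves $P$ and $H$, has residual $O(1/T)$, and has $E\ge c_0$. This gives the order $T^2$.

If $d\bar c(p^0)\xi\ne0$, take
\[
 p(t):=p^0+\epsilon t^2T^{-3}\xi,\qquad\tilde v(t):=R\Bigl(\int_0^t\bar c(p(t'))\dd t'\Bigr)\varphi_{p(t)}.
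\]
The residual is $O(T^{-2})$, and the error at time $t$ is at least $\epsilon(c_0t^3/T^3-C/T)$. This gives the order $T^4$ for large $T$. Bounded $T$ is covered by the previous example. For NLS, $d\bar c(p^0)\ne0$ because $\mu$ has a nonzero derivative with respect to the mass.

\smallskip
\noindent$\bullet$ \emph{Lower bound of order $T^3$ for NLS.}
Let $\chi\in C_c^\infty(\R^d)$ be real and radial with $\norm\chi=1$, and put $\chi_L:=L^{-d/2}\chi(\cdot/L)$. Set $b(t):=\epsilon tT^{-3/2}$ and define $\mu(t)$ by $\norm{\phi_{\mu(t)}}^2=\norm{\phi_1}^2-b(t)^2$. Then $1-\mu\asymp b^2$ and $|\dot\mu|\le CT^{-2}$. Let
\[
 w_L(t):=e^{i\int_0^t\mu}\phi_{\mu(t)}+b(t)\chi_L,\qquad
 \tilde v:=\frac{\norm{\phi_1}}{\norm{w_L}}\,w_L.
\]
This function has the exact initial value and mass. Its momentum vanishes because it is radial.

Keep $T$ fixed and let $L\to\infty$. Then $\norm{\chi_L}_{L^\infty}\to0$ and $\norm{\nabla\chi_L}_{H^2}\to0$, while $\norm{\chi_L}=1$. Hence the normalizing factor tends to $1$ in $C^1([0,T])$. Also, the change that $b\chi_L$ causes in $\Delta w+|w|^\alpha w$ tends to zero in $H^1$, uniformly in $t$. Therefore
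\[
 r=e^{i\int_0^t\mu}\dot\mu\,\partial_\mu\phi_\mu+\dot b\chi_L+o(1)\quad\text{in }H^1,
\]
and $\Lstd(\tilde v)\le CT^{-3}$ for large $L$. On the other hand,
\[
 |\ip{\tilde v-u}{iu}|\longrightarrow\Bigl|\sin\int_0^t(1-\mu)\Bigr|\,\ip{\phi_{\mu(t)}}{\phi_1}\ge c_0t^3/T^3
\]
uniformly in $t$. So $E(\tilde v)\ge c_0$ for large $L$.
\end{proof}

\subsection{Common mechanism}\label{sec:mechanism}
In both settings, the standard loss keeps the approximation within $O(\delta)$ of the correct torus or orbit. What it controls poorly is the position along that set. In the examples of \cite{Lee}, the constraint measures the poorly controlled component of the error. Here it cannot, since conserved quantities are constant along the torus or orbit. They act by controlling the frequencies, which govern how fast the position error grows.

The exponent records how well they do this. If the constraints allow a frequency error of order $\delta$, the constant is of order $T^4$. If they allow only order $\delta^2$, it is $T^3$. If they determine the frequencies, it is $T^2$.

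\section{Conclusion}\label{sec:conclusion}
For the periodic KdV equation with the $L^2$ residual loss, we have determined the order in $T$ of the best stability constant for every nonconstant smooth solution and every number $m$ of leading conservation laws. The order can be improved exactly for finite-gap solutions. The optimal order $T^2$ is reached at $m=N+\sigma+2$. With that many laws, the bound $CT^2$ persists up to times of order $1/\eps$ for data within $\eps$ of the finite-gap datum in $H^{2m}$. For the NLS ground states considered above, mass and momentum give the order $T^3$, and adding the energy gives $T^2$.

These are worst-case statements about losses defined by exact integrals. They describe what a given loss value guarantees. They do not say which approximation an optimizer will find, and they leave room for gains in the prefactor when the exponent does not change. We have not carried out numerical experiments. Whether trained networks develop the errors constructed here remains to be tested.

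\end{document}
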